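# Altruistic Estimation Beyond Squared Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents estimate a Gaussian parameter, and only the better estimate counts. Under squared error, the optimal estimates are known to lie symmetrically about the conditional mean, on a leading principal axis of the conditional covariance. We prove that this holds for every nondecreasing loss of the miss distance with polynomial growth, including the probability of missing a ball of given radius. The optimal shift is the unique root of a monotone scalar equation. The hierarchical problem, in which one agent reports the conditional mean, is solved in the same generality. For any number of agents, we extend the principal subspace theorem from squared error to a class of losses that contains all $p$-th powers of the distance with $0<p\le4$. This extension covers smooth unimodal elliptical distributions and Gaussian parameters in Hilbert space. The proofs rest on an identity that turns the optimality conditions into a nonlinear eigenvalue problem on the Voronoi adjacency graph.

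## I. Introduction

When several agents share their measurements and the best of their estimates decides the outcome, the estimates should be spread out. Stein and Oshman [1] study this situation for two agents and squared error. Suppose that the parameter is conditionally $\mathcal N(\mu,R)$, and let $\lambda_1$ be the largest eigenvalue of $R$, with unit eigenvector $v_1$. Their main theorem gives the optimal pair as
$$\mu\pm\sqrt{2\lambda_1/\pi}\;v_1. \tag{1}$$
They call this the heterarchical solution. They also solve a hierarchical version, in which the first agent must report $\mu$.

Their motivating scenario has two shots fired at a target of uncertain position. Success then means that one shot lands within a distance $r$ of the target. Squared error is only a substitute for this criterion, whose true loss is bounded, discontinuous and nonconvex. Other applications call for the mean distance, or for a robust loss. We ask how much of (1) survives a change of loss.

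The known proofs use the Pythagorean theorem to separate the error along the estimates from the error across them. For other losses these two errors interact, and the estimates are no longer the conditional means of their regions. We use an integration by parts with a free parameter $\lambda$ instead. It produces symmetric matrices $H(\lambda)$, with one row per agent, such that the coordinates of the estimates along an eigenvector of $R$ form a null vector of $H$ at the corresponding eigenvalue.

The contributions are as follows.

1. For two agents, every Gaussian distribution and every nondecreasing loss of polynomial growth, we determine all optimal heterarchical and hierarchical estimates (Theorems 4 and 5). The solutions of [1] are the case of squared error.
2. For $k$ agents and a broad class of losses, we prove that the optimal estimates span a leading principal subspace of dimension at most $k-1$ (Theorem 3). This includes the $k$-median problem.
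3. We extend the second result to Gaussian parameters in Hilbert space (Corollary 1).

Section II states the problems and reviews earlier work. Section III derives the structure of optimal estimates for elliptical distributions. Section IV solves the Gaussian case, and Section V concludes. Three technical proofs are placed in the appendices.

## II. Problem Formulation

Let $\theta\in\mathbb R^n$, $n\ge2$, be the parameter. Each of $k\ge2$ agents forms an estimate $\hat\theta^{(i)}$ from shared measurements $Z$. As in [1], the cost can be minimized separately for each value of $Z$, so all expectations below are conditional on $Z$.

A *loss* is a nondecreasing function $L:[0,\infty)\to[0,\infty)$, not identically zero, with $L(0+)=0$ and $L(\rho)=O(\rho^m)$ at infinity for some $m\ge0$. Its argument is the **squared** miss distance. We take $L$ right-continuous, which does not affect any cost. Thus $L(\rho)=\rho^{p/2}$ gives the $p$-th power of the distance, and $L(\rho)=\mathbf 1\{\rho\ge r^2\}$ gives the miss probability.

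We assume that $X=\theta-\mu$ has the elliptical density $F(\tau(x))$, where $\tau(x)=x^TR^{-1}x$ and $R$ is positive definite. The function $F$ is $C^2$ on $[0,\infty)$ with $F'<0$, and $F,F',F''$ are $O(\tau^{-N})$ for some $N>m+2+n/2$. Gaussian distributions qualify for every loss, and so do Student distributions with enough degrees of freedom. The eigenvalues of $R$ are $\lambda_1\ge\dots\ge\lambda_n$.

With $c_i=\hat\theta^{(i)}-\mu$, the cost is
$$J(c_1,\dots,c_k)=\mathbb E\,L(\rho(X)),\qquad \rho(x)=\min_i\|x-c_i\|^2. \tag{2}$$
In the *heterarchical* problem all the $c_i$ are free. In the *hierarchical* problem $c_1=0$ and the others are free. A *local solution* of either problem is a local minimizer whose $k$ estimates are distinct.

**Remark 1.** Unimodality cannot simply be dropped. Take a rotation-invariant planar density concentrated near a circle, and the miss probability with small $r$. Any two disjoint discs at the best distance from $\mu$ are then optimal, and the line through their centers need not contain $\mu$.

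Minimizers of (2) are known as optimal quantizers or, for squared error, as principal points. For squared error, Flury [2] showed that two principal points of an elliptical distribution lie on a leading principal axis. Tarpey, Li and Flury [3] proved the principal subspace theorem: any number of principal points span a subspace generated by leading eigenvectors. Neither result needs unimodality. Luschgy and Pagès [4] proved the Gaussian version in Hilbert space. More recently, Gou and Long [5] found the optimal three points of the standard Gaussian, and Merhav [6] gave lower bounds for estimation with a list of candidates.

For other losses, the literature provides existence, stationarity and asymptotic results [7]–[9]. In one dimension, uniqueness is known for log-concave densities and convex losses [10], [11]. Aiming patterns for the miss probability are a classical topic in target coverage [12]. We know of no earlier extension of the principal axis and subspace theorems of [2]–[4] to the losses treated here.

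## III. Estimator Derivation

We first record that the problems have solutions. The argument is standard (compare [7], [8]) and is given in Appendix A.

**Theorem 1.** *Both problems have a global minimizer. Every global minimizer has $k$ distinct estimates, and is therefore a local solution.*

**Definition 1 (Voronoi regions).** For distinct $c_1,\dots,c_k$, let $\mathcal V_i$ be the open convex set of points strictly closer to $c_i$ than to any other $c_j$. Let $\Gamma_{ij}=\overline{\mathcal V_i}\cap\overline{\mathcal V_j}$, equipped with the $(n-1)$-dimensional measure $dS$.

### A. Preliminary Calculations

For $\lambda>0$, define the nonnegative weights
$$P_\lambda(\rho,\tau)=\frac1\lambda\int_{(\rho,\infty)}\Big|F'\Big(\tau+\frac{s-\rho}\lambda\Big)\Big|\,dL(s),\qquad Q_\lambda(\rho,\tau)=\frac12\int_{(\rho,\infty)}F\Big(\tau+\frac{s-\rho}\lambda\Big)\,dL(s). \tag{3}$$
Evaluate them at $(\rho(x),\tau(x))$, and set
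$$m_i=\int_{\mathcal V_i}P_\lambda\,dx,\qquad z_i=\frac1{m_i}\int_{\mathcal V_i}xP_\lambda\,dx,\qquad d_{ij}=\frac1{\|c_i-c_j\|}\int_{\Gamma_{ij}}Q_\lambda\,dS. \tag{4}$$
All three quantities depend on $\lambda$. Since $P_\lambda>0$ near $c_i$, we have $m_i>0$. Since $\mathcal V_i$ is open and convex, $z_i\in\mathcal V_i$.

Let $H(\lambda)$ be the symmetric $k\times k$ matrix with quadratic form
$$g^TH(\lambda)g=\sum_i m_ig_i^2-\sum_{i<j}d_{ij}(g_i-g_j)^2. \tag{5}$$
With $\mathbf 1$ the all-ones vector, $H(\lambda)\mathbf 1=(m_i)_i$.

**Lemma 1.** *On configurations of distinct estimates, $J$ is continuously differentiable and the quantities (4) are continuous. For every $\lambda>0$,*
$$\tfrac12\nabla_{c_i}J=\sum_jH_{ij}(\lambda)\,c_j-m_i\,(I-\lambda R^{-1})z_i. \tag{6}$$

The proof is in Appendix B. The left side of (6) does not depend on $\lambda$, so we may choose $\lambda$ freely.

For $u\in\mathbb R^n$, write $Cu=(\langle c_i,u\rangle)_i\in\mathbb R^k$. If $Re=\lambda e$, the last term of (6) is orthogonal to $e$, and
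$$\tfrac12\langle\nabla_{c_i}J,e\rangle=(H(\lambda)Ce)_i. \tag{7}$$
To treat both problems together, let $\mathcal G=\mathbb R^k$ in the heterarchical problem and $\mathcal G=\{g:g_1=0\}$ in the hierarchical one. In both cases $Cu\in\mathcal G$.

**Lemma 2.** *At a local solution, let $e$ be a unit eigenvector of $R$ with eigenvalue $\lambda$. Then:*

1. *$g^TH(\lambda)Ce=0$ for all $g\in\mathcal G$.*
2. *If $Ce=0$, then $g^TH(\lambda)g\ge0$ for all $g\in\mathcal G$.*

*Proof.* The gradient with respect to each free estimate vanishes, so (7) gives the first claim.

For the second, move $c_i$ to $c_i+\epsilon g_ie$, and let $H_\epsilon$ be the matrix of the new configuration. Its coordinates along $e$ are $\epsilon g$. By (7),
$$\frac{dJ}{d\epsilon}=2\epsilon\,g^TH_\epsilon(\lambda)g.$$
If $g^TH(\lambda)g<0$, continuity makes this negative for small $\epsilon>0$, contradicting local minimality. ∎

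### B. Collinear Estimates

The next theorem places no further condition on the loss. Its hypothesis is automatic for two agents.

**Theorem 2.** *For any loss, if the estimates of a local solution of either problem are collinear, then they lie on a line $\mu+\mathbb Rv_1$ with $Rv_1=\lambda_1v_1$.*

*Proof.* Write $c_i=q+t_iu$, with $\|u\|=1$ and $q\perp u$. In the hierarchical problem, $q=0$ and $t_1=0$. By (6), every free index $i$ satisfies
$$q+\frac{(H(\lambda)t)_i}{m_i}\,u=(I-\lambda R^{-1})z_i\qquad\text{for all }\lambda>0. \tag{8}$$
The Voronoi regions are slabs or half-spaces orthogonal to $u$. The numbers $s_i=\langle z_i,u\rangle$ are therefore strictly ordered in the same way as the $t_i$. In the hierarchical problem, we also have $s_it_i>0$ for $i\ne1$.

*The direction $u$ is an eigenvector.* In the heterarchical problem, subtract two of the equations (8). In the hierarchical problem, take the equation with $i=2$. Either way, for every $\lambda>0$ there are a scalar $\delta$ and a vector $\zeta$ such that
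$$\delta u=(I-\lambda R^{-1})\zeta,\qquad\langle u,\zeta\rangle\ne0. \tag{9}$$
Decompose $u=\sum_{\nu\in S}u_\nu$ into nonzero eigenvectors with distinct eigenvalues $\nu$. Suppose that $S$ has two consecutive elements $\nu'<\nu''$. As $\lambda$ runs through $(\nu',\nu'')$, the function
$$\sum_{\nu\in S}\frac{\|u_\nu\|^2}{1-\lambda/\nu}$$
passes continuously from $-\infty$ to $+\infty$. Choose $\lambda$ at a zero, and put $w=\sum_{\nu\in S}u_\nu/(1-\lambda/\nu)$. Then $\langle w,u\rangle=0$ and $(I-\lambda R^{-1})w=u$. Taking the inner product of (9) with $w$ gives $\langle u,\zeta\rangle=0$, a contradiction. Hence $Ru=\nu u$ for some $\nu$.

*The line contains $\mu$.* Only the heterarchical problem needs an argument. The space $u^\perp$ has a basis of eigenvectors $e$, and for each of them $Ce=\langle q,e\rangle\mathbf 1$. Lemma 2(1) with $g=\mathbf 1$ gives $\langle q,e\rangle\sum_im_i=0$. Thus $q=0$.

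*The eigenvalue is the largest.* Suppose that $\nu<\lambda_1$, and take $\lambda=\lambda_1$. By (8),
$$(H(\lambda_1)t)_i=(1-\lambda_1/\nu)\,m_is_i$$
for each free $i$. In the hierarchical problem, let $g=t$. In the heterarchical problem, let $g=t-\bar t\,\mathbf 1$ with $\bar t=\sum_im_it_i/\sum_im_i$, so that $g^TH(\lambda_1)\mathbf 1=0$.

In both cases $g\in\mathcal G$, and the sign and order properties of the $s_i$ give $\sum_im_ig_is_i>0$. Consequently,
$$g^TH(\lambda_1)g=g^TH(\lambda_1)t=(1-\lambda_1/\nu)\sum_im_ig_is_i<0.$$
An eigenvector $e$ for $\lambda_1$ is orthogonal to $u$, so $Ce=0$. This contradicts Lemma 2(2). ∎

### C. Any Number of Estimates

**Definition 2.** The loss is *admissible* if one of the following holds.

- **(a)** $L$ is concave.
- **(b)** $L$ is convex and $L'(\rho)/\rho$ is nonincreasing, where $L'$ is the right derivative.
- **(c)** $X\sim\mathcal N(0,R)$, and $L$ is constant on $[\rho_*,\infty)$, where $\rho_*=\max(2,\,n-k+3)\,\lambda_n$.

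Class (a) contains the powers $0<p\le2$ of the distance, the Huber and Cauchy losses, the truncated square $\min(\rho,r^2)$, and the loss $1-e^{-\rho/r^2}$. Class (b) contains the powers $2\le p\le4$. Class (c) contains the miss probability for $r^2\le\rho_*$.

**Theorem 3.** *Let the loss be admissible. For every local solution of either problem, the affine hull of the estimates is*
$$\mu+\operatorname{span}(v_1,\dots,v_d),$$
*where $d\le k-1$ and $v_1,\dots,v_d$ are orthonormal eigenvectors for the $d$ largest eigenvalues of $R$.*

The proof uses two lemmas. The first says that the form (5) changes sign at most once as $\lambda$ grows.

**Lemma 3.** *Let the loss be admissible, let $\lambda_n\le\lambda<\lambda'$, and let $g\ne0$. If $g^TH(\lambda')g\ge0$, then $g^TH(\lambda)g>0$.*

*Proof.* Write (5) as $M_\lambda-D_\lambda$, where $M_\lambda=\sum_im_ig_i^2>0$. Suppose that $D_\lambda\ge M_\lambda$. It suffices to find $\kappa>0$ such that
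$$M_{\lambda'}\le\kappa M_\lambda,\qquad D_{\lambda'}\ge\kappa D_\lambda, \tag{10}$$
with one inequality strict, since then $g^TH(\lambda')g<0$.

Because $F$ is strictly decreasing, (3) gives $Q_{\lambda'}>Q_\lambda$ wherever $Q_\lambda>0$. As $D_\lambda>0$, we have $D_{\lambda'}>D_\lambda$ for every loss.

In cases (a) and (b), $L$ is absolutely continuous, and
$$P_\lambda=\int_0^\infty L'(\rho+\lambda s)\,|F'(\tau+s)|\,ds,\qquad Q_\lambda=\frac\lambda2\int_0^\infty L'(\rho+\lambda s)\,F(\tau+s)\,ds. \tag{11}$$

*Case (a).* Here $L'$ is nonincreasing, so $P_{\lambda'}\le P_\lambda$. Take $\kappa=1$.

*Case (b).* Take $\kappa=\lambda'/\lambda$. Since $L'$ is nondecreasing, $Q_{\lambda'}\ge\kappa Q_\lambda$. The assumptions force $L'>0$ on $(0,\infty)$. For $\rho>0$, therefore,
$$L'(\rho+\lambda's)\le\frac{\rho+\lambda's}{\rho+\lambda s}\,L'(\rho+\lambda s)<\kappa L'(\rho+\lambda s).$$
Hence $M_{\lambda'}<\kappa M_\lambda$.

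*Case (c).* We show that $m_i(\lambda')\le m_i(\lambda)$, so that $\kappa=1$ works. Let $p_\lambda(s)=(2\lambda)^{-1}e^{-s/2\lambda}\mathbf 1\{s>0\}$, the density of $\lambda\chi_2^2$. Then
$$m_i(\lambda)=\mathbb E\Big[\mathbf 1\{X\in\mathcal V_i\}\int p_\lambda\big(s-\|X-c_i\|^2\big)\,dL(s)\Big].$$
A direct computation gives $p_\lambda-p_{\lambda'}=2(\lambda'-\lambda)(p_\lambda*p_{\lambda'})'$ away from $0$.

Let $U$ be the span of the differences $c_i-c_j$, and let $b=\dim U^\perp\ge\max(0,n-k+1)$. Condition on the projection of $X$ onto $U$, which determines whether $X\in\mathcal V_i$. Then $\|X-c_i\|^2=\rho_0+\|Y\|^2$, where $\rho_0\ge0$ is fixed and $Y$ is Gaussian in $U^\perp$. The inverse covariance of $Y$ is the compression of $R^{-1}$ to $U^\perp$.

The conditional contribution to $m_i(\lambda)-m_i(\lambda')$ is thus
$$2(\lambda'-\lambda)\int\psi'(s-\rho_0)\,dL(s), \tag{12}$$
where $\psi$ is the density of the sum of $\|Y\|^2$ and independent variables $\lambda\chi_2^2$ and $\lambda'\chi_2^2$.

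This sum is the squared norm of a Gaussian vector in $\mathbb R^{b+4}$, with some mean $y$ and an inverse covariance $A\preceq I/\lambda_n$. Polar coordinates give, for $t>0$,
$$\psi(t)\ \propto\ \int_{\|\omega\|=1}t^{b/2+1}\,e^{-t\,\omega^TA\omega/2}\,\cosh\big(\sqrt t\,\omega^TAy\big)\,d\omega.$$
Each integrand is nondecreasing for $t\le(b+2)\lambda_n$. The measure $dL$ is supported on $[0,\rho_*]$, and $\rho_*\le(b+2)\lambda_n$. So (12) is nonnegative. ∎

The second lemma adapts a classical argument for the independence of eigenvectors of self-adjoint matrix pencils; see [13].

**Lemma 4.** *Let the loss be admissible, and let $\nu_1>\dots>\nu_s\ge\lambda_n$. Suppose that $h_j\in\mathcal G$ satisfies $g^TH(\nu_j)h_j=0$ for all $g\in\mathcal G$, for $j=1,\dots,s$. If $t\mathbf 1+h_1+\dots+h_s=0$, then $t=0$ and every $h_j=0$.*

*Proof.* Put $g_0=t\mathbf 1$ and $g_j=g_{j-1}+h_j$. All these vectors lie in $\mathcal G$, since $g_s=0$. The hypothesis gives
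$$g_j^TH(\nu_j)g_j=g_{j-1}^TH(\nu_j)g_{j-1}. \tag{13}$$
Consider the property
$$g_j\ne0\quad\text{and}\quad g_j^TH(\nu_j)g_j\ge0. \tag{14}$$
If $t\ne0$, it holds for $j=1$, because $\mathbf 1^TH(\nu_1)\mathbf 1>0$. If $t=0$ and some $h_j\ne0$, it holds for the first such $j$. By Lemma 3 and (13), property (14) passes from $j$ to $j+1$. In either case it would hold for $j=s$, contradicting $g_s=0$. ∎

*Proof of Theorem 3.* Suppose that an affine function $t+\langle u,\cdot\rangle$ vanishes at every $c_i$. Decompose $u=\sum_ju_j$ along the distinct eigenspaces of $R$. Then $t\mathbf 1+\sum_jCu_j=0$. Lemmas 2(1) and 4 give $t=0$ and $Cu_j=0$ for all $j$.

It follows that the affine hull of the $c_i$ is a linear subspace $U$, and that $U^\perp$ contains the eigencomponents of each of its vectors. Both $U^\perp$ and $U$ are therefore spanned by eigenvectors. Clearly $\dim U\le k-1$.

Suppose that $e\in U$ and $e'\in U^\perp$ are unit eigenvectors with eigenvalues $\lambda<\lambda'$. Put $g=Ce\ne0$. Lemma 2(2), applied to $e'$, gives $g^TH(\lambda')g\ge0$. Lemma 3 then gives $g^TH(\lambda)g>0$, contradicting Lemma 2(1). So $U$ corresponds to the largest eigenvalues. ∎

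## IV. The Gaussian Case

Let $\theta\mid Z\sim\mathcal N(\mu,R)$. In Subsections A and B the loss is arbitrary and need not be admissible.

With independent standard normal variables $\xi_j$, define
$$\ell(y)=\mathbb E\,L\Big(y^2+\sum_{j=2}^n\lambda_j\xi_j^2\Big). \tag{15}$$
This is the expected loss of an estimate on a leading principal axis, given that its error along the axis is $y$. The function $\ell$ is even, continuous and of polynomial growth. On $[0,\infty)$ it is nondecreasing, and it is nonconstant because $\ell(0)<\sup L=\ell(\infty)$.

For $\alpha\ge0$ and $t\in\mathbb R$, define the Stieltjes integral
$$\Psi(\alpha,t)=\int_{-\alpha}^\infty\exp\Big(-\frac{y^2+2ty}{2\lambda_1}\Big)\,d\ell(y). \tag{16}$$

### A. Heterarchical Altruistic Estimation

**Theorem 4.** *For two agents and any loss, the optimal heterarchical estimates are exactly the pairs*
$$\mu+a\,v_1,\qquad\mu-a\,v_1,$$
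*where $v_1$ is a unit eigenvector for $\lambda_1$ and $a$ is the unique positive root of*
$$\Psi(a,a)=0. \tag{17}$$
*The optimal cost is $\mathbb E\,\ell(\sqrt{\lambda_1}\,|\xi_1|-a)$. Every local solution is globally optimal.*

We use the following monotonicity property, in the spirit of the scalar arguments of [10], [11].

**Proposition 1.** *$\Psi(\alpha,t)$ is nonincreasing in $\alpha$ and strictly decreasing in $t$.*

*Proof.* The measure $d\ell$ is nonpositive on the negative half-line, which gives the first claim. Differentiating in $t$ inserts the factor $-y/\lambda_1$ into (16). The measure $y\,d\ell(y)$ is nonnegative and does not vanish on $(0,\infty)$, so the derivative is negative. ∎

*Proof of Theorem 4.* By Theorem 2, a local solution has the form $c_i=t_iv_1$. Label it so that $t_1<t_2$, and put $\alpha=(t_2-t_1)/2$ and $\beta=(t_1+t_2)/2$. Let $\varphi$ be the $\mathcal N(0,\lambda_1)$ density.

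Holding the Voronoi regions fixed while moving an estimate gives an upper bound on $J$, and this bound is exact at the solution. Thus $t_2$ is a local minimizer of
$$t\longmapsto\int_\beta^\infty\ell(x-t)\varphi(x)\,dx=\int_{\beta-t}^\infty\ell(y)\varphi(y+t)\,dy.$$
Differentiating and integrating by parts, the derivative is
$$-\int_{\beta-t}^\infty\varphi(y+t)\,d\ell(y).$$
At $t=t_2$ it equals $-\varphi(t_2)\Psi(\alpha,t_2)$. Applying the same argument to $t_1$ after a reflection, we obtain
$$\Psi(\alpha,t_2)=0,\qquad\Psi(\alpha,-t_1)=0. \tag{18}$$
Proposition 1 forces $t_2=-t_1=\alpha$, so $\alpha$ solves (17). It also shows that (17) has at most one root.

By Theorem 1 a global minimizer exists, so the root exists. All the stated pairs have the same cost, given by (15). Hence they are all optimal. ∎

### B. Hierarchical Altruistic Estimation

**Theorem 5.** *For two agents and any loss, the optimal hierarchical estimates are exactly the pairs $\mu,\ \mu+h\,v_1$, where $v_1$ is a unit eigenvector for $\lambda_1$ and $h$ is the unique positive root of*
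$$\Psi(h/2,h)=0. \tag{19}$$
*Every local solution for two agents is globally optimal, and $a\le h<2a$. For three agents, the triple $\mu,\ \mu\pm h\,v_1$ is an optimal hierarchical solution.*

*Proof.* By Theorem 2, a local solution for two agents has $c_2=hv_1$, and we may choose the sign of $v_1$ so that $h>0$. The first equation in (18) holds with $\alpha=h/2$, which is (19). Existence, uniqueness and optimality follow as in Theorem 4.

By Proposition 1, $h<a$ would give $\Psi(h/2,h)>\Psi(a,a)=0$. Similarly, $h\ge2a$ would give $\Psi(h/2,h)<0$.

For three agents, let $G_c=\big(L(\|X\|^2)-L(\|X-c\|^2)\big)_+$. Relative to the single estimate $\mu$, the cost is reduced by
$$\mathbb E\max(G_{c_2},G_{c_3})\le\mathbb EG_{c_2}+\mathbb EG_{c_3}\le2\,\mathbb EG_{hv_1}.$$
The last inequality is the result for two agents. Equality holds for $c_2=-c_3=hv_1$, because the two gains are then supported on disjoint half-spaces. ∎

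### C. Functional Parameters

**Corollary 1.** *Let $\theta$ be Gaussian in a separable Hilbert space, with mean $\mu$ and injective covariance operator $R$. Let $L$ satisfy (a) or (b). For every global minimizer of either problem, the affine hull of the estimates is $\mu+\operatorname{span}(v_1,\dots,v_d)$, where $d\le k-1$ and the $v_j$ are orthonormal eigenvectors for the $d$ largest eigenvalues.*

The proof is in Appendix C. For example, for $0<p\le4$, every $L^p$-optimal $k$-point quantizer of Brownian motion in $L^2[0,1]$ consists of linear combinations of the first $k-1$ Karhunen–Loève functions. The case $p=2$ is due to [4].

### D. Illustrations

*Squared error.* Here $d\ell(y)=2y\,dy$. With $X_1\sim\mathcal N(0,\lambda_1)$, the equation $\Psi(\alpha,t)=0$ reads $t=\mathbb E[X_1\mid X_1>t-\alpha]$. Equation (17) gives $a=\sqrt{2\lambda_1/\pi}$, which is (1). Equation (19) gives $\phi(\chi)=2\chi[1-\Phi(\chi)]$ for $\chi=h/(2\sqrt{\lambda_1})$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. This is the hierarchical equation of [1].

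*Fourth power of the distance.* Put $a=x\sqrt{\lambda_1}$, $s=\sqrt{2/\pi}$ and $T=\operatorname{tr}R/\lambda_1-1$. Equation (17) becomes
$$x^3-3sx^2+(3+T)x-(2+T)s=0.$$
The smaller eigenvalues now affect the length of the shift, although they do not affect its direction.

*Miss probability.* The measure $d\ell$ is odd and supported on $[-r,r]$. For $\alpha\ge r$ we therefore have $\Psi(\alpha,0)=0$, and so $\Psi(\alpha,t)<0$ for $t>0$. It follows that $a<r$: the two optimal balls always overlap. In the plane, substituting $y=r\cos\omega$ turns (17) into
$$\int_0^{\arccos(-a/r)}\cos\omega\,\exp\Big(-\frac{(a+r\cos\omega)^2}{2\lambda_1}-\frac{r^2\sin^2\omega}{2\lambda_2}\Big)\,d\omega=0.$$

The pair (1) thus has the correct axis and symmetry for the two-shot scenario, but in general the wrong spacing. As $r\to0$, the optimal hit probability is asymptotic to twice the peak density times the volume of one ball, as the pair $\mu\pm rv_1$ shows. In this limit the pair (1) achieves only the fraction $e^{-1/\pi}\approx0.73$ of the optimum.

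## V. Conclusions

For two agents and a Gaussian parameter, the axis and symmetry of the optimal estimates do not depend on the loss. The loss enters only through one monotone scalar equation for the shift. For any number of agents and any admissible loss, the optimal estimates span a leading principal subspace, so the search for them can be confined to $k-1$ principal directions.

One question remains open here. For $k\ge3$, we have not shown that noncollinear optimal estimates span a leading principal subspace when the loss is not admissible. This includes the powers $p>4$ and the miss probability with a large radius. Admissibility is used only through Lemma 3.

## Appendix A: Proof of Theorem 1

Any finite configuration can be strictly improved by adding a point. Indeed, choose $\rho_1$ with $L(\rho_1)>0$, and place the new point farther than $1+\sqrt{\rho_1}$ from all the others. Since $L(0+)=0$, the loss strictly decreases on a small ball around the new point, and this ball has positive probability.

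Take a minimizing sequence, and pass to a subsequence in which each estimate converges or tends to infinity. If all of them tended to infinity, Fatou's lemma would give $\inf J\ge\sup L$. This is impossible, since $\mathbb EL(\|X\|^2)<\sup L$.

The finite limits therefore form a nonempty configuration, which contains $c_1=0$ in the hierarchical problem. The squared miss distances converge pointwise to those of this configuration. Since $L$ has countably many discontinuities and spheres are null sets, the losses converge almost everywhere. By Fatou's lemma, the limit configuration has cost at most $\inf J$.

If this configuration, or any minimizer, had fewer than $k$ distinct points, adding a point would give a cost below $\inf J$. ∎

## Appendix B: Proof of Lemma 1

*Bounds and continuity.* Integration by parts in (3) gives
$$\begin{aligned}
P_\lambda&=\frac1\lambda\int_0^\infty[L(\rho+\lambda s)-L(\rho)]\,F''(\tau+s)\,ds,\\
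Q_\lambda&=\frac12\int_0^\infty[L(\rho+\lambda s)-L(\rho)]\,|F'(\tau+s)|\,ds.
\end{aligned} \tag{20}$$
Uniformly over bounded configurations, it follows that
$$P_\lambda+Q_\lambda=O\big((1+\|x\|^2)^{m+1-N}\big)=O\big((1+\|x\|)^{-n-2}\big). \tag{21}$$
So the integrals (4) are finite. By (20), both weights are continuous at $(\rho,\tau)$ whenever $L$ is continuous at $\rho$. Dominated convergence then gives the continuity of $m_i$ and $z_i$.

For $d_{ij}$, parametrize the bisecting hyperplane of $c_i$ and $c_j$ by isometries that depend continuously on the configuration, locally. For any third index $l$, the bisector of $c_i$ and $c_l$ is a different hyperplane. Also, spheres meet a hyperplane in $dS$-null sets, because $n\ge2$. Hence, at almost every point of the bisector, no third estimate is tied and $L$ is continuous at $\|x-c_i\|^2$. Dominated convergence applies again.

*Smooth losses.* Suppose that $L$ is smooth and nondecreasing, with $L(\rho)=O(\rho^m)$ and $L'(\rho)=O(\rho^m)$. Differentiation under the integral gives
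$$\tfrac12\nabla_{c_i}J=\int_{\mathcal V_i}L'(\rho)F(\tau)\,(c_i-x)\,dx.$$
From (3),
$$2\,\partial_\rho Q_\lambda=P_\lambda-L'(\rho)F(\tau),\qquad2\,\partial_\tau Q_\lambda=-\lambda P_\lambda.$$
On $\mathcal V_i$ we have $\nabla\rho=2(x-c_i)$ and $\nabla\tau=2R^{-1}x$. The chain rule yields
$$L'(\rho)F(\tau)\,(c_i-x)=\nabla_xQ_\lambda+P_\lambda\big[c_i-(I-\lambda R^{-1})x\big].$$
Integrate over $\mathcal V_i$ and apply the divergence theorem. The outward normal on $\Gamma_{ij}$ is $(c_j-c_i)/\|c_j-c_i\|$, and the flux at infinity vanishes by (21). We obtain
$$\tfrac12\nabla_{c_i}J=\sum_{j\ne i}d_{ij}(c_j-c_i)+m_ic_i-m_i(I-\lambda R^{-1})z_i,$$
which is (6).

*General losses.* Let $L_\epsilon(\rho)=\int L(\rho+\epsilon s)\eta(s)\,ds$, where $\eta$ is a smooth probability density supported in $(0,1)$ and $0<\epsilon\le1$. The preceding step applies to $L_\epsilon$. As $\epsilon\to0$, the functions $L_\epsilon$ converge pointwise to $L$, with a common bound $O((1+\rho)^m)$.

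By (20) and (21), the costs and the right sides of (6) converge pointwise and are locally uniformly bounded. Integrate (6) for $L_\epsilon$ along a segment of configurations with distinct estimates, and let $\epsilon\to0$. This gives the integrated form of (6) for $L$. Its integrand is continuous by the first step, so $J$ is continuously differentiable and (6) holds. ∎

## Appendix C: Proof of Corollary 1

Balls have positive probability, so the first paragraph of Appendix A shows that the estimates of a minimizer are distinct. Fix an orthonormal eigenbasis $v_1,v_2,\dots$ with nonincreasing eigenvalues. Let $\Pi$ be the projection onto $E_n=\operatorname{span}(v_1,\dots,v_n)$, with $n\ge2$ so large that the $\Pi c_i$ are distinct. We vary only these projections.

Condition on $X^\perp=(I-\Pi)X$, which is independent of $x=\Pi X$. Then
$$\|X-c_i\|^2=\|x-\Pi c_i\|^2+r_i,\qquad r_i=\|X^\perp-(I-\Pi)c_i\|^2.$$
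The sections of the Voronoi regions are polyhedra in $E_n$ with face normals $\Pi(c_j-c_i)$. Distinct bisectors have almost surely distinct sections, since coincidence requires a nonzero continuous affine function of $X^\perp$ to vanish.

On the $i$-th region we still have $\nabla_x\rho=2(x-\Pi c_i)$. The bound (21) acquires only a factor polynomial in the $r_i$, which is integrable. Each step of Appendix B can therefore be averaged over $X^\perp$.

This gives (7) for $e=v_1,\dots,v_n$. The matrix $H$ is now formed from the expectations of $m_i$ and $d_{ij}$, with $\|\Pi(c_i-c_j)\|$ as the denominator in (4). Each averaged $m_i$ is positive, because small balls around $c_i$ have positive probability. Cases (a) and (b) of Lemma 3 use only pointwise inequalities between the weights. So Lemmas 2(1), 3 and 4 hold for this matrix.

By Lemma 4, nonzero vectors $Cv_j\in\mathbb R^k$ with $j\le n$ and distinct eigenvalues are linearly independent. At most $k$ distinct eigenvalues can thus have $Cv_j\ne0$. Since $n$ is arbitrarily large and the eigenvalues have finite multiplicity, all the $c_i$ lie in a single space $E_n$.

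For configurations in that space, the cost differs by a constant from the $n$-dimensional cost with loss
$$L_n(\rho)=\mathbb EL(\rho+\|X^\perp\|^2)-\mathbb EL(\|X^\perp\|^2).$$
This is a loss in the sense of Section II. Concavity and convexity pass from $L$ to $L_n$. The ratio condition in (b) passes as well, because for $s\ge0$
$$\frac{L'(\rho+s)}{\rho}=\frac{L'(\rho+s)}{\rho+s}\Big(1+\frac s\rho\Big)$$
is nonincreasing in $\rho$. Theorem 3, applied in $E_n$, completes the proof. ∎
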